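# Limits of gain tuning and a tight Braess paradox for projection-free power-limiting droop control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iraniparast and Groß gave a lower bound on the convergence rate of projection-free power-limiting droop control and proposed to improve it by scaling the limiter gains and by adding lines. We determine how far these results extend to the exact rate, for the lossless linearized network model at a nondegenerate operating point with $q$ saturated converters. (i) If at least two converters are unsaturated, gain scaling drives the rate to a finite limit $\beta_\infty$. No choice of limiter gains reaches $(2q+1)\beta_\infty$, and the constant $2q+1$ is optimal. (ii) Adding lines can slow convergence. For identical converters, the worst-case slowdown is of order $q^2$ for the rate and of order $q$ for the small-signal relaxation time. Both orders are attained by closing a path into a ring. (iii) For non-identical droop gains, the slowdown is unbounded already with three converters.

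## I. Introduction

Grid-forming converters must synchronize and share load without communication, and they must respect their power limits. Power-limiting droop control meets both requirements by adding proportional-integral limiters to the droop law. In edge coordinates, the closed loop is a primal-dual flow of a constrained flow problem [1], [2].

Building on [3], Iraniparast and Groß [1] establish semi-global exponential stability of a projection-free version of this controller and give a lower bound on its convergence rate. They draw two design rules from the bound. The first multiplies the limiter gains by $s>1$ and divides the time constant by $\sqrt s$ [1, Thm. 2]. The second adds lines between nodes of less than maximal degree [1, Prop. 2]. Both rules concern the bound. They leave open how much can be gained by tuning, and whether the system itself benefits from a new line.

The analyses of primal-dual flows in [3]–[5] certify rates, but do not limit what the best gains can achieve. For networks of proportional devices, the dynamics decouple along Laplacian eigenvectors, and for the controller in [6] the rate is determined by the algebraic connectivity. Saturation destroys this structure, since only saturated converters have an active integrator. Braess-type effects are known for nonlinear power flow, where a new line changes the equilibrium flows [7], [8]. It is also known that cycles can support persistent oscillations in networks with undamped nodes [9]. In contrast, we study a linear flow model in which every node is damped and the steady-state injections do not depend on the graph, and we determine the worst-case size of the effect.

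Our first contribution is an optimal ceiling for gain tuning. Suppose that $q$ converters are saturated and at least two are not. We show that the scaling of [1] is asymptotically optimal for the relaxation time, and that its worst-case asymptotic loss in rate is exactly a factor $2q+1$. A corresponding ceiling holds for all passive linear limiters with integral action.

Our second contribution is a Braess paradox with upper and lower bounds of matching order. For identical converters, a rate bound that never decreases when a line is added must be conservative by a factor of order $q^2$ on some network. We give such a bound that loses no more than this order.

The proofs use several classical ideas. The indefinite symmetry of saddle point matrices is studied in [10]. Bounding a decay rate through the characteristic polynomial and attaining the bound with coalescing eigenvalues is familiar from optimal damping [11]. Our examples are a Cauer ladder and Zobel's constant-resistance ladder [12]. They are related to wave-absorbing platoon control [13] and serial consensus [14], and one estimate is a discrete form of the multiplier method [15]. The main new tool is Proposition 2, a resolvent bound whose constant depends on $q$ rather than on the network size.

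Section II introduces the model, and Section III states the main results. Sections IV and V contain the spectral estimates and their dependence on the network. Section VI evaluates examples, and Section VII concludes. All proofs are in the Appendix.

### Notation

We write $[a]_+=\max\{a,0\}$, $\|x\|_Q^2=x^*Qx$, and $\operatorname{He}X=(X+X^*)/2$. Matrix norms are spectral norms, $\mathbf 1$ is the vector of ones, and $\mathrm j$ is the imaginary unit. Eigenvalues are counted with algebraic multiplicity. The smallest real part of an eigenvalue of $X$ is $\sigma(X)$, and $\lambda_2(X)$ is the second smallest eigenvalue of a symmetric matrix $X$. Index sets used as subscripts select subvectors and submatrices.

## II. Preliminaries and network model

### A. Power network and converter model

Consider $n$ converters on a connected undirected graph with positive edge weights and Laplacian $L$. The phase angles $\theta$ and constant loads $P_L$ determine the injections $P=L\theta+P_L$. Converter $i$ has setpoint $P_i^\star$ and limits $P_{\ell,i}<P_{u,i}$. It runs the controller of [1],

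$$
\begin{aligned}
\dot\theta_i=\omega_i&=m_i(P_i^\star-P_i)-k_iv_{u,i}+k_iv_{\ell,i},\\
\rho\dot\lambda_{u,i}&=v_{u,i}-\lambda_{u,i},\qquad v_{u,i}=[\rho(P_i-P_{u,i})+\lambda_{u,i}]_+,\\
\rho\dot\lambda_{\ell,i}&=v_{\ell,i}-\lambda_{\ell,i},\qquad v_{\ell,i}=[\rho(P_{\ell,i}-P_i)+\lambda_{\ell,i}]_+,
\end{aligned}\tag{1}
$$

with nonnegative multipliers, droop gains $m_i>0$, and limiter gains $k_i,\rho>0$. Let $M=\operatorname{diag}(m_i)$ and $K=\operatorname{diag}(k_i)$. We call the converters *identical* if $m_i=m$ and $k_i=k$ for all $i$. Their setpoints and limits may differ.

**Assumption 1 (Nondegenerate operating point).** There is $\omega_s\in\mathbb R$ such that the projections $\bar P_i$ of $P_i^\star-\omega_s/m_i$ onto $[P_{\ell,i},P_{u,i}]$ satisfy $\mathbf 1^{\mathsf T}\bar P=\mathbf 1^{\mathsf T}P_L$. No $P_i^\star-\omega_s/m_i$ equals a limit of converter $i$. The set $\mathcal I$ of saturated converters, for which $\bar P_i$ equals a limit, has size $1\le q\le n-1$.

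We denote the set of unsaturated converters by $\mathcal F$. Both $\bar P$ and $\mathcal I$ are independent of the graph and of the limiter gains.

Every nonempty proper subset $\mathcal I$ can occur, for any droop gains. Indeed, take $P^\star=0$, $\omega_s=-1$, $P_{\ell,i}=-1$, and $P_L=\bar P$, with $P_{u,i}=1/(2m_i)$ on $\mathcal I$ and $P_{u,i}=2/m_i$ on $\mathcal F$. These data also satisfy the assumptions of [1]. In examples, we therefore specify only $\mathcal I$.

### B. Convergence rate and relaxation time

The steady state is given by $L\bar\theta=\bar P-P_L$ and

$$
k_i\bar\lambda_{u,i}=[m_i(P_i^\star-P_{u,i})-\omega_s]_+,\qquad
k_i\bar\lambda_{\ell,i}=[\omega_s-m_i(P_i^\star-P_{\ell,i})]_+ .
$$

A tilde denotes a deviation from it. Factor $L=R^{\mathsf T}R$ with $R\in\mathbb R^{(n-1)\times n}$, and let

$$
x=R\tilde\theta,\qquad p=P-\bar P=R^{\mathsf T}x,\qquad
\psi=(x,K^{1/2}\tilde\lambda_\ell,K^{1/2}\tilde\lambda_u).
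$$

Then $\|\psi\|$ is the distance to the steady state in the edge coordinates of [1].

**Definition 1 (Exact convergence rate).** For $h>0$, the rate $\beta^\star$ is the supremum of all $\beta$ for which there is $\mathcal M$ such that $\|\psi(t)\|\le\mathcal Me^{-\beta t}\|\psi(0)\|$ for all $t\ge0$ and all solutions of (1) with $\|\psi(0)\|\le h$.

Thus $\beta^\star$ is the best exponent in the semi-global stability result [1, Thm. 1]. To compute it, let $D=\operatorname{diag}(d_i)$, with $d_i=m_i+\rho k_i$ on $\mathcal I$ and $d_i=m_i$ on $\mathcal F$. Define

$$
A=\begin{bmatrix}S&C^{\mathsf T}\\-C&0\end{bmatrix},\qquad S=RDR^{\mathsf T},\qquad Cx=K_{\mathcal I}^{1/2}(R^{\mathsf T}x)_{\mathcal I}. \tag{2}
$$

Here $S\succ0$. The matrix $C$ has full row rank $q$ because $L_{\mathcal{II}}\succ0$.

**Proposition 1 (Exact rate).** Let Assumption 1 hold. Near $\psi=0$, the inactive multipliers are decoupled and decay at rate $1/\rho$. The remaining states $\xi=(x,z)$ satisfy $\dot\xi=-A\xi$, where $z_i=\sqrt{k_i}\tilde\lambda_{u,i}$ at an upper limit and $z_i=-\sqrt{k_i}\tilde\lambda_{\ell,i}$ at a lower limit. For every $h>0$,

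$$
\beta^\star=\min\{\sigma(A),1/\rho\}.
$$

A large exponent may come with a large prefactor $\mathcal M$. We therefore also study the small-signal *relaxation time*

$$
\tau=\int_0^\infty\|e^{-At}\|\,dt .
$$

Since $\operatorname{He}A\succeq0$, the integrand is nonincreasing. If $t_{1/2}$ is the first time at which it equals $1/2$, then $t_{1/2}/2\le\tau\le2t_{1/2}$. Moreover,

$$
1/\sigma(A)\le\tau,\qquad \|(A+\mathrm j\Omega I)^{-1}\|\le\tau\quad\text{for all }\Omega\in\mathbb R. \tag{3}
$$

## III. Summary of main results

### A. Limits of gain tuning

Let $L_{\rm red}=L_{\mathcal{FF}}-L_{\mathcal{FI}}L_{\mathcal{II}}^{-1}L_{\mathcal{IF}}$ be the Kron reduction [16] onto the unsaturated converters, and let $\bar m=(\sum_{i\in\mathcal F}1/m_i)^{-1}$. Define

$$
\beta_\infty=\lambda_2\big(M_{\mathcal F}^{1/2}L_{\rm red}M_{\mathcal F}^{1/2}\big),\qquad
\Theta=\rho I+K_{\mathcal I}^{-1/2}\big(M_{\mathcal I}+\bar m\mathbf 1\mathbf 1^{\mathsf T}\big)K_{\mathcal I}^{-1/2}.
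$$

If $|\mathcal F|=1$, we set $1/\beta_\infty=0$. The number $\beta_\infty$ does not depend on the limiter gains, and $\Theta$ does not depend on the graph.

**Theorem 1 (Optimal ceiling for gain tuning).** Let Assumption 1 hold with $|\mathcal F|\ge2$.

1. For all limiter gains,
$$
\beta^\star\le\frac{2q+1}{1/\beta_\infty+\operatorname{tr}\Theta}<(2q+1)\beta_\infty,\qquad \tau\ge\frac1{\beta_\infty}.
$$
2. For the scaled gains $sk_i$ and $\rho/\sqrt s$, we have $\beta^\star\to\beta_\infty$ and $\tau\to1/\beta_\infty$ as $s\to\infty$.
3. For every $q\ge1$, there are paths with $q+2$ nodes and gains for which $\beta^\star/\beta_\infty$ is arbitrarily close to $2q+1$. With identical converters and equal edge weights, it can be arbitrarily close to $(q+1)/2$.

In the limit, the scaling of [1] is therefore within a factor $2q+1$ of the best rate on every such network. Applied to well-chosen gains, it can reduce the rate by a factor arbitrarily close to $2q+1$.

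The ceiling is not specific to proportional-integral limiters.

**Corollary 1 (Passive limiters).** Let $|\mathcal F|\ge2$ and $\tilde\omega_i=-m_ip_i$ on $\mathcal F$. For $i\in\mathcal I$, let the transfer function from $p_i$ to $-\tilde\omega_i$ be rational, proper, and positive real, with a pole at the origin. If the McMillan degrees sum to $\nu$, then the decay rate of the linear closed loop is at most $(2\nu+1)\beta_\infty$.

### B. Limits on the effect of adding lines

Let $t_i=\rho+m_i/k_i$ for $i\in\mathcal I$, with extreme values $t_{\min}$ and $t_{\max}$. Define

$$
\chi=\Big(\max_{i\in\mathcal F}m_i\Big)\sum_{i\in\mathcal I}\frac1{d_i},\qquad
\Gamma=(1+\chi)\frac{t_{\max}}{t_{\min}},
$$

$$
\alpha=\lambda_2(D^{1/2}LD^{1/2}),\qquad
\underline\beta=\min\Big\{\frac\alpha2,\frac1{\|\Theta\|}\Big\}.
$$

The number $\Gamma$ does not depend on the graph, and $\Gamma<q+1$ for identical converters. The number $\underline\beta$ never decreases when lines are added or strengthened.

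**Theorem 2 (Largest possible slowdown).** Under Assumption 1,

$$
\underline\beta\le\beta^\star\le(8q+3)\,\Gamma\,\underline\beta .
$$

If $L'$ is obtained from $L$ by adding or strengthening any lines, with all other data fixed, then

$$
\frac{\beta^\star(L)}{\beta^\star(L')}\le(8q+3)\,\Gamma,\qquad
\frac{\tau(L')}{\tau(L)}\le17\,\Gamma. \tag{4}
$$

**Theorem 3 (Braess paradox).** Let $n=q+1\ge3$. Let $L$ belong to the path $0,1,\dots,q$ with all edge weights equal to $w$, and let $\mathcal F=\{0\}$. Let $L'$ belong to the ring obtained by adding the edge $(q,0)$ with weight $w$.

1. For identical converters with $k=m^2w$,
$$
\liminf_{\rho\to0}\frac{\beta^\star(L)}{\beta^\star(L')}\ge\frac1{2\sin^2(\pi/n)}\ge\frac{(q+1)^2}{2\pi^2}.
$$
2. For identical converters with arbitrary gains and $d=m+\rho k$, both ratios in (4) are at least
$$
\frac{q+1}{64\pi^2\,(d/m+d^2w/k)} .
$$
3. Let $n=3$, $w=k_i=m_0=1$, and $m_1=m_2=\rho=\epsilon$, so that $\Gamma=1+1/\epsilon$. There is $c>0$ such that both ratios in (4) are at least $c\,\Gamma$ for all sufficiently small $\epsilon$.

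The added edge joins two nodes of degree one in a graph of maximum degree two, and its weight equals the largest existing weight. It thus satisfies the degree and weight conditions of [1, Prop. 2].

Theorems 2 and 3 together give the following result.

**Corollary 2 (Exact order of the paradox).** Consider identical converters under Assumption 1, with $q\ge2$ saturated. Over all graphs, gains, and added lines, the supremum of the slowdown is of order $q^2$ for $\beta^\star$ and of order $q$ for $\tau$. Any lower bound on $\beta^\star$ that holds on this class and never decreases when a line is added is conservative by a factor of order at least $q^2$ on some network. The bound $\underline\beta$ attains this order.

## IV. Spectral analysis

### A. Preliminary results and bounds

The quantities $\beta_\infty$ and $\Theta$ can be read off the inverse of $A$.

**Lemma 1 (Inverse of the system matrix).** The lower right block of $A^{-1}$ is $(CS^{-1}C^{\mathsf T})^{-1}=\Theta$, and the upper left block has norm $1/\beta_\infty$. If $|\mathcal F|\ge2$, then $\beta_\infty$ is the minimum of $\|x\|_S^2$ over unit vectors $x\in\ker C$.

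The next estimate is of a standard type for saddle matrices (cf. [5], [10]). We need a version that does not involve $\|S\|$ or $\|C\|$.

**Lemma 2 (Guaranteed decay).** Let $A$ have the block form (2) for any $S\succ0$ and any $C$ of full row rank. With $\alpha=\lambda_{\min}(S)$ and $\Theta=(CS^{-1}C^{\mathsf T})^{-1}$,

$$
\sigma(A)\ge\min\{\alpha/2,1/\|\Theta\|\},\qquad \tau\le6.5\,\big(1/\alpha+\|\Theta\|\big).
$$

For the network, $\lambda_{\min}(RDR^{\mathsf T})=\lambda_2(D^{1/2}LD^{1/2})$, so the two definitions of $\alpha$ agree.

### B. Resolvent bounds independent of the network size

Consider real matrices of the form

$$
X=\begin{bmatrix}X_1&Y^{\mathsf T}\\-Y&X_2\end{bmatrix},\qquad X_1=X_1^{\mathsf T},\quad X_2=X_2^{\mathsf T}\in\mathbb R^{\nu\times\nu}. \tag{5}
$$

An inertia argument controls most of their eigenvalues.

**Lemma 3 (Counting real eigenvalues).** If $X_1$ has $r$ eigenvalues in a closed real half-line, then $X$ has at least $r-\nu$ eigenvalues in that half-line.

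These eigenvalues can be cancelled in a trace formula, which removes the dimension of $X$ from the following bounds.

**Proposition 2 (Resolvent bounds).** Let $X$ have the form (5), with $\operatorname{He}X\succeq0$ and $\sigma=\sigma(X)>0$. The diagonal blocks $T_1,T_2$ of $X^{-1}$ are positive semidefinite and satisfy

$$
\operatorname{tr}T_2\le\frac{2\nu}{\sigma},\qquad \|T_1\|+\operatorname{tr}T_2\le\frac{2\nu+1}{\sigma}. \tag{6}
$$

For every real $\Omega\neq0$,

$$
\big\|\operatorname{He}(X+\mathrm j\Omega I)^{-1}\big\|\le\frac{4\nu+1}{\sigma}. \tag{7}
$$

**Remark 1 (General primal-dual flows).** The bound (6) uses no network structure. Consider a strongly convex quadratic program with $q$ independent equality constraints and more than $q$ variables. With the primal gain fixed to the identity, no dual gains or quadratic augmentation give the primal-dual flow a rate above $2q+1$ times the smallest eigenvalue of the reduced Hessian.

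## V. Sensitivity analysis of the convergence rate

### A. Impact of network connectivity

Lemma 2 shows that large $\alpha$ and small $\|\Theta\|$ imply fast convergence. The following result provides the converse for $\alpha$. It probes the system at the frequency $\sqrt\kappa$, where $\kappa=\lambda_{\min}(CC^{\mathsf T})$ is the constant that [1] associates with the active constraints.

**Proposition 3 (Fast convergence requires connectivity).** Under Assumption 1,

$$
\frac1\alpha\le\Gamma\Big(\frac1{\beta_\infty}+\frac12\big\|\operatorname{He}(A+\mathrm j\sqrt\kappa I)^{-1}\big\|\Big).
$$

### B. Path graphs

On a path $0,\dots,n-1$, let $w_i$ be the weight of the edge $(i-1,i)$. Put $f_i=w_i(\tilde\theta_i-\tilde\theta_{i-1})$ and $f_0=f_n=0$. Let $y_i=\sqrt{k_i}z_i$ on $\mathcal I$ and $y_i=0$ on $\mathcal F$. Then $\|\xi\|^2=\sum f_i^2/w_i+\sum y_i^2/k_i$, and $\dot\xi=-A\xi$ becomes

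$$
\begin{aligned}
p_i&=f_i-f_{i+1},&\tilde\omega_i&=-d_ip_i-y_i,\\
\dot f_i&=w_i(\tilde\omega_i-\tilde\omega_{i-1}),&\dot y_i&=k_ip_i\quad(i\in\mathcal I).
\end{aligned}\tag{8}
$$

These are the equations of a ladder circuit. Lines act as inductors and unsaturated converters as resistors. A saturated converter acts as a capacitor in series with a resistor. A chain of saturated converters therefore carries waves, which an unsaturated end absorbs.

**Lemma 4 (Decay on a path).** Consider identical converters on a path with equal weights $w$ and $\mathcal I=\{1,\dots,q\}$, where $n=q+1$ or $n=q+2$.

1. If $k=m^2w$, then $\beta^\star\to mw$ as $\rho\to0$.
2. If $n=q+1$, then for all gains, with $d=m+\rho k$,
$$
\max\{\tau,1/\beta^\star\}\le32\,n\Big(\frac1{mw}+\frac dk\Big).
$$

The limit in part 1 does not depend on the length of the path, although the algebraic connectivity is of order $w/n^2$. On the ring of Theorem 3, by contrast, one standing wave vanishes at the unsaturated converter and escapes absorption.

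## VI. Case study

The following values come from closed-form expressions; no simulation is involved.

*Gain tuning.* For $q=1$, the construction in Theorem 1 is a three-node path with $w_1=3$, $w_2=3/8$, $k_1=8/9$, $m_0=1$, and $m_1=m_2=\rho=\epsilon$. As $\epsilon\to0$, the closed-loop characteristic polynomial tends to $(\zeta+1)^3$. Hence $\beta^\star\to1$, while $\beta_\infty\to1/3$. Scaling these gains up loses two thirds of the rate in the limit.

*Closing a ring.* For $n=10$, $20$, and $100$, the slowdown in part 1 of Theorem 3 exceeds $5$, $20$, and $500$ when $\rho$ is small enough. This quadratic effect relies on a multiple eigenvalue and is sensitive to mistuning. The linear effect in part 2 occurs for any fixed gains once the path is long enough.

*Limiting the paradox.* If the $t_i$ are equal and $\rho k_i\ge q\max_{l\in\mathcal F}m_l$ on $\mathcal I$, then $\Gamma\le2$. Adding lines then increases $\tau$ by at most a factor $34$, whatever the size of the network. The gains in [1, Table I], with converters 2 and 3 saturated, give $\Gamma<1.01$.

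## VII. Conclusion and outlook

We studied the exact convergence rate of projection-free power-limiting droop control at nondegenerate operating points of the lossless linearized model. With at least two unsaturated converters, the gain scaling of [1] is asymptotically optimal for the relaxation time, and its worst-case asymptotic loss in rate is exactly $2q+1$. Monotonicity in the lines fails for both measures. For identical converters, the worst-case failure is of order $q^2$ for the rate and of order $q$ for the relaxation time.

The numerical constants in Theorem 2 are not optimized, and we have not shown that its dependence on $t_{\max}/t_{\min}$ is necessary. Degenerate operating points, line losses, and the duration of transients in which the active set changes are outside the scope of this paper.

## VIII. Appendix

**Proof of Lemma 1.** Let the columns of $Z$ be an orthonormal basis of $\ker C$. The equation $A(x,z)=(g,0)$ forces $Cx=0$ and $x=Z(Z^{\mathsf T}SZ)^{-1}Z^{\mathsf T}g$. Taking $g=0$ shows that $A$ is invertible.

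A vector $x=R\theta$ lies in $\ker C$ exactly when $(L\theta)_{\mathcal I}=0$. In that case,

$$
\|x\|^2=\theta_{\mathcal F}^{\mathsf T}L_{\rm red}\theta_{\mathcal F},\qquad
\|x\|_S^2=\theta_{\mathcal F}^{\mathsf T}L_{\rm red}M_{\mathcal F}L_{\rm red}\theta_{\mathcal F}.
$$

Thus $\lambda_{\min}(Z^{\mathsf T}SZ)=\beta_\infty$ if $|\mathcal F|\ge2$. If $|\mathcal F|=1$, then $\ker C=\{0\}$ and the upper left block vanishes.

The equation $A(x,z)=(0,g)$ gives $CS^{-1}C^{\mathsf T}z=g$. Since $R^{\mathsf T}$ has range $\mathbf 1^\perp$,

$$
R^{\mathsf T}S^{-1}R=D^{-1}-\frac{D^{-1}\mathbf 1\mathbf 1^{\mathsf T}D^{-1}}{\mathbf 1^{\mathsf T}D^{-1}\mathbf 1}.
$$

By the Sherman–Morrison formula, its $\mathcal I\times\mathcal I$ block is $(D_{\mathcal I}+\bar m\mathbf 1\mathbf 1^{\mathsf T})^{-1}$. Hence $CS^{-1}C^{\mathsf T}=\Theta^{-1}$. ∎

**Proof of Lemma 2.** Let $(x,z)$ be an eigenvector of $A$ with eigenvalue $\zeta$. As above, $\zeta\neq0$, so $z=-Cx/\zeta$ and we may take $\|x\|=1$. Then

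$$
\zeta^2-\zeta\|x\|_S^2+\|Cx\|^2=0 .
$$

If $\zeta$ is not real, then $\operatorname{Re}\zeta=\|x\|_S^2/2\ge\alpha/2$. If $\zeta$ is real, it is positive. If $0<\zeta<\alpha$, then $z\ne0$ and

$$
\zeta\|z\|^2=z^*C(S-\zeta I)^{-1}C^{\mathsf T}z\ge z^*\Theta^{-1}z .
$$

This proves the first claim.

For the second, put $\vartheta=\|\Theta\|$, $b=1/\alpha+\vartheta$, and $U=\Theta^{1/2}CS^{-1/2}$. Then $UU^{\mathsf T}=I$. The cross term $W=z^{\mathsf T}\Theta CS^{-1}x$ satisfies

$$
|W|\le\sqrt{\vartheta/\alpha}\,\|x\|\|z\|\le\tfrac b4\|\xi\|^2
$$

and

$$
\begin{aligned}
\dot W&=x^{\mathsf T}S^{1/2}U^{\mathsf T}US^{-1/2}x-z^{\mathsf T}\Theta^{1/2}US^{1/2}x-\|z\|^2\\
&\le\big(\tfrac1\alpha+\tfrac\vartheta2\big)\|x\|_S^2-\tfrac12\|z\|^2 .
\end{aligned}
$$

Since $\frac d{dt}\|\xi\|^2=-2\|x\|_S^2$, the function $V=b\|\xi\|^2+W$ obeys $\dot V\le-\frac12\|\xi\|^2\le-\frac{2}{5b}V$. Therefore $\|e^{-At}\|\le\sqrt{5/3}\,e^{-t/(5b)}$, and $\tau\le5\sqrt{5/3}\,b\le6.5\,b$. ∎

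**Proof of Proposition 1.** At the steady state, each $v$ equals the corresponding multiplier. By Assumption 1, the argument of $[\cdot]_+$ is positive for each active limit and negative for each inactive limit. These signs persist in a ball around $\psi=0$, and substitution into (1) gives the stated linear dynamics.

We recall the standard argument for global convergence. We have $\frac d{dt}\frac12\|x\|^2=p^{\mathsf T}\tilde\omega$. Firm nonexpansiveness of $[\cdot]_+$ gives

$$
\tilde v_{u,i}^2\le\tilde v_{u,i}(\rho p_i+\tilde\lambda_{u,i}),\qquad
\tilde v_{\ell,i}^2\le\tilde v_{\ell,i}(-\rho p_i+\tilde\lambda_{\ell,i}).
$$

It follows that

$$
\frac d{dt}\tfrac12\|\psi\|^2\le-\|p\|_M^2-\rho\|\dot\lambda_u\|_K^2-\rho\|\dot\lambda_\ell\|_K^2 .
$$

Suppose the right side vanishes along a solution. Then $x=0$, all frequencies agree, and the inactive multipliers vanish. An unsaturated converter fixes the common frequency at $\omega_s$, which in turn fixes the active multipliers. Thus $\psi=0$, and LaSalle's principle shows that every solution converges to $0$.

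By compactness and continuous dependence, all solutions with $\|\psi(0)\|\le h$ enter the invariant ball of linearity within a common time. Since $\|\psi\|$ is nonincreasing, every $\beta<\min\{\sigma(A),1/\rho\}$ is admissible. Small perturbations along the slowest mode of $A$, or of one inactive multiplier, exclude every larger $\beta$. ∎

**Proof of Lemma 3.** Replacing $X$ by $-X$ if necessary, take the half-line to be $(-\infty,a]$. Let $J=\operatorname{blkdiag}(I,-I_\nu)$. The matrix $Q(t)=J(tI-X)$ is symmetric.

For very negative $t$, it has exactly $\nu$ nonnegative eigenvalues. At $t=a$, it has at least $r$, since its upper left block is $aI-X_1$. Hence at least $r-\nu$ of its ordered eigenvalues, which are continuous in $t$, vanish somewhere in $(-\infty,a]$. The number that vanish at a given $t$ is $\dim\ker(tI-X)$. ∎

**Proof of Proposition 2.** Let $N$ be the size of $X$, and let $n_t(\cdot)$ count eigenvalues with real part greater than $t$. For $\Omega\in\mathbb R$, put $G=(X+\mathrm j\Omega I)^{-1}$. Its eigenvalues have real parts in $(0,1/\sigma]$, and

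$$
\operatorname{He}G=G(\operatorname{He}X)G^*\succeq0. \tag{9}
$$

Suppose that $H\succeq0$ and $n_t(G)\le c+n_t(H)$ for all $t>0$. Integrating over $0<t<1/\sigma$ gives

$$
\operatorname{Re}\operatorname{tr}G\le\frac c\sigma+\sum_i\min\Big\{\lambda_i(H),\frac1\sigma\Big\}
\le\frac c\sigma+\operatorname{tr}H-\Big[\|H\|-\frac1\sigma\Big]_+ . \tag{10}
$$

*The case $\Omega=0$.* Since $JX$ is symmetric, so is $JX^{-1}$. Thus $G$ has the form (5), and $T_1,T_2\succeq0$ by (9). By Lemma 3, $G$ has at least $N-2\nu-n_t(T_1)$ eigenvalues in $(-\infty,t]$. Hence (10) applies with $H=T_1$ and $c=2\nu$. It gives

$$
\operatorname{tr}T_2+[\|T_1\|-1/\sigma]_+\le2\nu/\sigma,
$$

which proves (6).

*The case $\Omega\ne0$.* Fix $t>0$ and let $B=\{u\in\mathbb R:u/(u^2+\Omega^2)>t\}$. Real eigenvalues of $X$ outside $B$ do not contribute to $n_t(G)$. If $B$ is empty, then $n_t(G)\le2\nu$, because Lemma 3 gives at least $N-2\nu$ real eigenvalues.

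Otherwise $B$ is a bounded open interval. Let $r$ be the number of eigenvalues of $X_1$ in $B$. Applying Lemma 3 to the two complementary half-lines gives at least $N-3\nu-r$ real eigenvalues of $X$ outside $B$. Hence $n_t(G)\le3\nu+r$.

The spectral subspace of $X_1$ for $B$ meets $\ker Y$ in dimension at least $r-\nu$. For nonzero $x$ in this intersection, let $g=(X+\mathrm j\Omega I)(x,0)=((X_1+\mathrm j\Omega I)x,0)$. Then

$$
g^*(\operatorname{He}G)g=x^*X_1x>t\,x^*(X_1^2+\Omega^2I)x=t\|g\|^2 .
$$

Thus $n_t(\operatorname{He}G)\ge r-\nu$. For every $t>0$ we have shown $n_t(G)\le4\nu+n_t(\operatorname{He}G)$. Now (10) with $H=\operatorname{He}G$ gives (7). ∎

**Proof of Proposition 3.** First let $x\in\operatorname{Im}C^{\mathsf T}$. Then $x=R\theta$ with $\theta_{\mathcal F}=0$, so $p=R^{\mathsf T}x$ satisfies $p_{\mathcal F}=L_{\mathcal{FI}}L_{\mathcal{II}}^{-1}p_{\mathcal I}$. The matrix $-L_{\mathcal{FI}}L_{\mathcal{II}}^{-1}$ is entrywise nonnegative because $L_{\mathcal{II}}$ is an M-matrix. Its columns sum to one because $\mathbf 1^{\mathsf T}L=0$. Hence $\|p_{\mathcal F}\|\le\|p_{\mathcal I}\|_1$, and the Cauchy–Schwarz inequality gives

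$$
\|p_{\mathcal F}\|_{M_{\mathcal F}}^2\le\chi\|p_{\mathcal I}\|_{D_{\mathcal I}}^2
\qquad\text{for }x\in\operatorname{Im}C^{\mathsf T}. \tag{11}
$$

Now write an arbitrary $x$ as $x^0+x^1$, with $x^0\in\ker C$ and $x^1\in\operatorname{Im}C^{\mathsf T}$. The injections $p=R^{\mathsf T}x$ and $p^1=R^{\mathsf T}x^1$ agree on $\mathcal I$. By Lemma 1 and (11),

$$
\|x^0\|^2\le\frac{\|p_{\mathcal F}-p^1_{\mathcal F}\|_{M_{\mathcal F}}^2}{\beta_\infty}
\le\frac{(\|p_{\mathcal F}\|_{M_{\mathcal F}}+\sqrt\chi\|p_{\mathcal I}\|_{D_{\mathcal I}})^2}{\beta_\infty}
\le\frac{1+\chi}{\beta_\infty}\|x\|_S^2 .
$$

Since $d_i=t_ik_i$ on $\mathcal I$, we also have $\kappa\|x^1\|^2\le\|Cx\|^2\le\|x\|_S^2/t_{\min}$. Therefore

$$
\frac1\alpha\le\frac{1+\chi}{\beta_\infty}+\frac1{\kappa t_{\min}} . \tag{12}
$$

To bound the last term, take a unit vector $v$ with $CC^{\mathsf T}v=\kappa v$, and put $u=C^{\mathsf T}v/\sqrt\kappa$. Then $\|u\|=1$, and (11) gives

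$$
\|u\|_S^2\le(1+\chi)t_{\max}\|Cu\|^2=\Gamma\kappa t_{\min}.
$$

Let $\xi=(\mathrm ju,v)$, $\hat S=\operatorname{He}A$, and $G=(A+\mathrm j\sqrt\kappa I)^{-1}$. Direct substitution shows $(A+\mathrm j\sqrt\kappa I)\xi=\hat S\xi$. By (9),

$$
2=\|G\hat S\xi\|^2\le\|G\hat S^{1/2}\|^2\,\|u\|_S^2\le\|\operatorname{He}G\|\,\Gamma\kappa t_{\min}.
$$

Inserting this into (12) proves the claim. ∎

**Proof of Lemma 4.** *Part 1.* Set $\rho=0$ in (8), and let $a_i=y_i+mf_i$ for $0\le i\le q$. Then $a_0=0$ and $\tilde\omega_i=mf_{i+1}-a_i$. Since $k=m^2w$, for $1\le i\le q$ we obtain

$$
\dot a_i=mw(a_{i-1}-a_i),\qquad \dot f_i=mw(f_{i+1}-f_i)+w(a_{i-1}-a_i).
$$

If $n=q+2$, there is also the equation $\dot f_{q+1}=-2mwf_{q+1}+wa_q$. In the order $(a_1,\dots,a_q,f_{n-1},\dots,f_1)$, the system is triangular, so $\sigma(A)=mw$. Continuity of eigenvalues and Proposition 1 give the claim.

*Part 2.* Let $\|\xi(0)\|=1$, $r=Dp$, and $g_i=y_i-y_{i-1}$. From $\frac d{dt}\|\xi\|^2=-2\|p\|_D^2$,

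$$
\int_0^\infty\|p\|^2dt\le\frac1{2m},\qquad\int_0^\infty\|r\|^2dt\le\frac d2 .
$$

For $1\le l\le q$, define $W_l=\frac1{kw}\sum_{i=1}^lf_iy_i$. Then $|W_l|\le1/(2\sqrt{kw})$, and by (8),

$$
\dot W_l=\frac1w\sum_{i=1}^lf_ip_i-\frac1k\sum_{i=1}^ly_i(g_i+r_i-r_{i-1}).
$$

Using $p_0=-f_1$ and $y_0=0$, summation by parts gives

$$
\begin{aligned}
\sum_{i=1}^lf_ip_i&=-\tfrac12f_{l+1}^2+\tfrac12\sum_{i=0}^lp_i^2,\\
\sum_{i=1}^ly_i(g_i+r_i-r_{i-1})&=\tfrac12y_l^2+y_lr_l+\sum_{i=1}^l\big(\tfrac12g_i^2-g_ir_{i-1}\big)\ge\tfrac14y_l^2-\|r\|^2 .
\end{aligned}
$$

Hence

$$
\dot W_l\le-\frac14\Big(\frac{f_{l+1}^2}w+\frac{y_l^2}k\Big)+\frac{\|p\|^2}{2w}+\frac{\|r\|^2}k .
$$

Let $b=\frac1{mw}+\frac dk$, so that $2/\sqrt{kw}\le b$. Integrating in time yields

$$
\int_0^\infty\Big(\frac{f_{l+1}^2}w+\frac{y_l^2}k\Big)dt\le\frac4{\sqrt{kw}}+\frac1{mw}+\frac{2d}k\le4b .
$$

Also $\int_0^\infty f_1^2/w\,dt\le b$. Summing over $l$ gives $\int_0^\infty\|\xi\|^2dt\le4nb$.

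As $\|\xi\|$ is nonincreasing, $t\|\xi(t)\|^2\le4nb$. Thus $t_{1/2}\le16nb$ and $\tau\le32nb$. Finally, $1/\beta^\star\le\max\{\tau,\rho\}$ by (3), and $\rho\le b$. ∎

**Proof of Theorem 1.** *Part 1.* Apply (6) to $A$ with $\nu=q$, and use Lemma 1 and $\beta^\star\le\sigma(A)$. By (3) and Lemma 1, $\tau\ge\|A^{-1}\|\ge1/\beta_\infty$.

*Part 2.* The scaled matrix is $A(s)=A_0+\sqrt sA_1$, where

$$
A_0=\begin{bmatrix}RMR^{\mathsf T}&0\\0&0\end{bmatrix},\qquad
A_1=\begin{bmatrix}\rho C^{\mathsf T}C&C^{\mathsf T}\\-C&0\end{bmatrix}.
$$

Both $A_1$ and $A_1^{\mathsf T}$ vanish on $\mathcal K=\ker C\times\{0\}$. By Lemma 2, the restriction of $A_1$ to $\mathcal K^\perp$ has its spectrum in the open right half-plane.

Let $\|\xi(0)\|\le1$, so that $\|\xi(t)\|\le1$ for all $t$. Write $\xi=(Z\eta,0)+\xi^\perp$ with $\xi^\perp\in\mathcal K^\perp$ and $Z$ as in the proof of Lemma 1. Variation of constants gives

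$$
\|\xi^\perp(t)\|\le c\big(e^{-t\sqrt s/c}+s^{-1/2}\big),
$$

with $c$ independent of $s$. Moreover, $\dot\eta=-Z^{\mathsf T}SZ\eta+O(\|\xi^\perp\|)$ uniformly in $s$. Hence, for each $t>0$,

$$
e^{-A(s)t}\to\operatorname{blkdiag}\big(Ze^{-Z^{\mathsf T}SZt}Z^{\mathsf T},0\big).
$$

The limit has norm and spectral radius $e^{-\beta_\infty t}$. Thus $\sigma(A(s))\to\beta_\infty$, and $\beta^\star\to\beta_\infty$ because $\sqrt s/\rho\to\infty$.

For large $s$, we have $\|e^{-A(s)}\|\le e^{-\beta_\infty/2}$ and hence $\|e^{-A(s)t}\|\le e^{-\beta_\infty\lfloor t\rfloor/2}$. Dominated convergence gives $\tau\to1/\beta_\infty$.

*Part 3.* Take the path $0,\dots,q+1$ with $\mathcal F=\{0,q+1\}$. Its Kron reduction is a single edge, so

$$
\beta_\infty=\frac{m_0+m_{q+1}}{\sum_i1/w_i}.
$$

For identical converters and equal weights, this equals $2mw/(q+1)$. Lemma 4 then gives the limiting ratio $(q+1)/2$.

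For the optimal constant, let $N=2q+1$. Let $\pi_1$ and $\pi_2$ be the odd and even parts of $(1+\zeta)^N$. Since this polynomial has all its roots in the open left half-plane, Routh's theorem [17, Ch. XV] states that the Euclidean algorithm takes the form

$$
\pi_i=c_i\zeta\pi_{i+1}+\pi_{i+2}\quad(1\le i\le N),
$$

where all $c_i>0$, $\pi_{N+1}$ is constant, and $\pi_{N+2}=0$. Evaluating at $0$ gives $\pi_i(0)=1$ for even $i$, so $\pi_{N+1}=1$. Differentiating at $0$ then gives

$$
c_1+c_3+\dots+c_N=\pi_1'(0)=N .
$$

Choose $w_i=1/c_{2i-1}$, $k_i=1/c_{2i}$ on $\mathcal I$, and $m_0=1$. Set $\rho$ and all other droop gains equal to $\epsilon$. Then $\beta_\infty=(1+\epsilon)/N$. At $\epsilon=0$, in the variables $u=(f_1,y_1,\dots,y_q,f_{q+1})$, system (8) is

$$
c_1\dot u_1=-u_1-u_2,\qquad c_i\dot u_i=u_{i-1}-u_{i+1}\quad(2\le i\le N),\qquad u_{N+1}=0 .
$$

Expanding the tridiagonal determinant shows that its characteristic polynomial is proportional to $\pi_1+\pi_2=(1+\zeta)^N$. By continuity, $\beta^\star\to1$ as $\epsilon\to0$. Hence $\beta^\star/\beta_\infty\to2q+1$. ∎

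**Proof of Corollary 1.** We use the passive reciprocal realization theorem [18]. Every scalar, rational, proper, positive real function has a minimal realization

$$
\dot\phi_i=-F_i\phi_i+b_ip_i,\qquad-\tilde\omega_i=c_i^{\mathsf T}\phi_i+d_ip_i
$$

with two properties. First, $\frac d{dt}\frac12\|\phi_i\|^2\le-\tilde\omega_ip_i$. Second, there is a diagonal matrix $\Sigma_i$ with diagonal entries $\pm1$ such that $\Sigma_iF_i$ is symmetric and $c_i=-\Sigma_ib_i$.

Together with $\dot x=R\tilde\omega$ and $p=R^{\mathsf T}x$, these equations give a closed loop with system matrix $-X$. The first property implies $\operatorname{He}X\succeq0$. The second implies that $\operatorname{blkdiag}(I,(\Sigma_i)_{i\in\mathcal I})X$ is symmetric. After reordering the states, $X$ has the form (5), with $x$ in the first block and a second block of size at most $\nu$. We may assume $\sigma(X)>0$.

Consider the equation $X(x,\phi)=(g,0)$. It gives $F_i\phi_i=b_ip_i$. The pole at the origin makes $F_i$ singular, and controllability implies $b_i\notin\operatorname{Im}F_i$. Hence $p_{\mathcal I}=0$.

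As in Lemma 1, the $x$-block of $X^{-1}$ therefore has norm $1/\beta_\infty$. It is a principal submatrix of $T_1$, so (6) gives $\sigma(X)\le(2\nu+1)\beta_\infty$. ∎

**Proof of Theorem 2.** Since $\|\Theta\|>\rho$, Proposition 1 and Lemma 2 give $\beta^\star\ge\underline\beta$. Lemma 1 and Propositions 2 and 3 give

$$
\frac2\alpha\le\Gamma\,\frac{2(2q+1)+(4q+1)}{\sigma(A)},\qquad\|\Theta\|\le\frac{2q}{\sigma(A)} .
$$

Thus $\beta^\star\le\sigma(A)\le(8q+3)\Gamma\underline\beta$.

Passing to $L'\succeq L$ leaves $D$, $\Theta$, and $\Gamma$ unchanged and does not decrease $\alpha$. Hence $\beta^\star(L')\ge\underline\beta(L)$, which proves the first bound in (4).

Using (3) in place of Proposition 2 gives $1/\alpha(L)\le\frac32\Gamma\tau(L)$ and $\|\Theta\|\le\tau(L)$. By Lemma 2,

$$
\tau(L')\le6.5\Big(\frac1{\alpha(L)}+\|\Theta\|\Big)\le6.5\big(\tfrac32\Gamma+1\big)\tau(L)\le17\,\Gamma\,\tau(L).\qquad∎
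$$

**Proof of Theorem 3.** In all three parts, the saturated converters share the same values $d$ and $k$. On the ring, the vector $v_i=\sin(2\pi i/n)$ satisfies $v_0=0$ and $L'v=\mu v$, with $\mu=4w\sin^2(\pi/n)$.

With the matrices (2) formed for $L'$, the nonzero vector $x=Rv$ therefore satisfies $Sx=d\mu x$ and $C^{\mathsf T}Cx=k\mu x$. Each root of $\zeta^2-d\mu\zeta+k\mu$ is an eigenvalue of $A$, with eigenvector $(x,-Cx/\zeta)$. The roots sum to $d\mu$, so by (3),

$$
\max\{\beta^\star(L'),1/\tau(L')\}\le2dw\sin^2(\pi/n)\le\frac{2\pi^2dw}{n^2}. \tag{13}
$$

Parts 1 and 2 follow from (13) and the corresponding parts of Lemma 4.

In part 3, $d=2\epsilon$, and the middle term in (13) equals $3\epsilon$. On the path at $\epsilon=0$, system (8) has characteristic polynomial $\zeta^4+\zeta^3+3\zeta^2+2\zeta+1$. By Routh's criterion, all its roots lie in the open left half-plane. Hence $1/\beta^\star(L)$ and $\tau(L)$ remain bounded as $\epsilon\to0$. Both ratios are therefore at least a constant multiple of $\Gamma=1+1/\epsilon$. ∎
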